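# Linear, Exponential or Never: The Iteration Complexity of Mirror Learning with $f$-Divergence Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror learning offers monotonic improvement and convergence for a wide choice of update penalties, called drifts. It gives no rate. For Bregman drifts, such as the KL-divergence, rates polynomial in the effective horizon $H=1/(1-\gamma)$ are known. We determine how far this extends among strictly convex, differentiable $f$-divergences. The worst-case number of iterations needed for a small fixed relative accuracy is linear in $H$, at least exponential in $H$, or infinite. It is linear exactly when $f'(x)\le c\log x$ for some $c>0$ and all $x>0$. Both directions of the KL-divergence pass this test, as do the Hellinger and Jensen–Shannon divergences. Adding any positive multiple of $\chi^2$ to KL preserves monotonic improvement and convergence, but raises the complexity from $\Theta(H)$ to $e^{\Theta(H)}$. The hard instances have two actions and $O(H)$ states, and learning starts from the uniform policy.

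## 1. Introduction

Many reinforcement learning (RL) algorithms improve a policy by maximising its expected action value minus a penalty for changing it. *Mirror learning* (Kuba et al., 2022) asks little of this penalty. Apart from regularity, it must be nonnegative and vanish to first order at the current policy. In particular, it need not be a Bregman distance. This freedom has encouraged the design, and even the automated discovery, of new penalties (Lu et al., 2022).

The guarantee, however, is asymptotic. One might hope to make it quantitative, at least for penalties that resemble the KL-divergence, for which natural policy gradient has a polynomial, dimension-free rate (Agarwal et al., 2021). The obvious candidates are the $f$-divergences. They are expectations of a function of the probability ratio, so they are easy to estimate from samples. Those with $f''(1)>0$ also agree with a multiple of KL to second order.

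In this paper we classify these drifts by their worst-case iteration complexity. A single inequality separates the efficient ones from the rest, and nothing lies between linear and exponential time. The KL-divergence satisfies the inequality with equality. Consequently, arbitrarily small smooth perturbations of it are exponentially slow.

The main work is a lower bound for *every* drift that violates the inequality. Under such a drift, a rare action whose advantage oscillates can lose probability even though its average advantage is positive. Producing the oscillation is the difficulty, because the environment is fixed, evaluation is exact, and every value increases monotonically. We construct an environment in which the learner's own delayed discoveries produce the oscillation, and the oscillation delays the next discovery.

## 2. Background

### 2.1 Preliminaries

We consider finite Markov decision processes (MDPs) with rewards in $[-1,1]$ and discount factor $\gamma=1-1/H$, where $H$ is an integer. All values lie in $[-H,H]$. For a sequence of policies $\pi_n$, we write $V_n$, $Q_n$ and $A_n=Q_n-V_n$ for the value, action-value and advantage functions. The return $\eta(\pi)$ is the mean of $V_\pi$ under the uniform initial state distribution. Stars denote optimal quantities.

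### 2.2 Mirror Learning

A mirror learning algorithm is specified by a drift functional $\mathfrak D$, a neighbourhood operator, and two state distributions. We take the trivial neighbourhood and let the two distributions coincide and have full support. The update then separates over states:
$$
\pi_{n+1}(\cdot|s)=\arg\max_{\bar\pi(\cdot|s)}\ \mathbb E_{a\sim\bar\pi}[Q_n(s,a)]-\mathfrak D_{\pi_n}(\bar\pi|s).\tag{1}
$$
Throughout, $\pi_0$ is uniform and (1) is solved exactly.

## 3. The Complexity of a Drift

We first specify the drifts that we classify.

**Definition 1.** A *generator* is a differentiable, strictly convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$. Its drift is
$$
\mathfrak D_\pi(\bar\pi|s)=\sum_a\pi(a|s)\,f\!\left(\frac{\bar\pi(a|s)}{\pi(a|s)}\right),
$$
with the usual conventions $f(0)=f(0^+)$ and $0f(y/0)=yf'(\infty)$. Any penalty coefficient is absorbed into $f$. We call $f$ *steep* if $f'(0^+)=-\infty$. We call it *log-dominated* if, for some $c>0$,
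$$
f'(x)\le c\log x\qquad\text{for all }x>0.\tag{2}
$$

Log-dominated generators are steep. The next lemma records the basic properties of steep generators. All lemmas are proved in Appendix A.

**Lemma 1.** *Let $f$ be steep. Then every $\pi_n$ has full support. Writing $x_a=\pi_{n+1}(a|s)/\pi_n(a|s)$, there is a number $\mu_n(s)$ such that*
$$
Q_n(s,a)-\mu_n(s)=f'(x_a)\quad\text{for all }a.\tag{3}
$$
*Moreover,*
$$
V_{n+1}(s)-V_n(s)\ \ge\ I_n(s):=\sum_a\pi_n(a|s)(x_a-1)f'(x_a)\ \ge\ \mathfrak D_{\pi_n}(\pi_{n+1}|s).
$$

For steep $f$, define the *response function* by $h(z)=\log (f')^{-1}(z)$ for $z<f'(\infty)$, and $h(z)=+\infty$ otherwise. Where finite, it is continuous and strictly increasing, with $h(0)=0$ and $h(-\infty)=-\infty$. Condition (2) says that $h(z)\ge z/c$ for all $z$.

The response function is the logarithmic growth rate of a rare action. To make this precise, consider a state with two actions, *go* and *stop*. Let $p$ and $p'$ be the probabilities of go before and after an update, and call $z=Q(\text{go})-Q(\text{stop})$ the *gap*.

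**Lemma 2.** *Let $f$ be steep.*

*(a) For each $z_0>0$ there is $\kappa(z_0)>0$ such that a gap $z\ge z_0$ increases the log-odds $\log\frac p{1-p}$ by at least $\kappa(z_0)$.*

*(b) For each $\delta>0$ and compact $Z\subset(-\infty,f'(\infty))$, all sufficiently small $p$ satisfy*
$$h(z-\delta)\le\log(p'/p)\le h(z+\delta)\quad\text{for every }z\in Z.$$

*(c) For $p=1/2$, the map $\Phi:z\mapsto p'$ is an increasing homeomorphism from $\mathbb R$ to $(0,1)$.*

**Definition 2.** Fix an upper bound, at least two, on the number of actions. The *iteration complexity* $K_f(H,\varepsilon)$ is the least $n$ such that $\|V^*-V_n\|_\infty\le\varepsilon H$ in every such MDP with horizon $H$. It is infinite if there is no such $n$.

**Theorem 1 (The Drift Trichotomy).** *For every generator $f$ and every sufficiently small fixed $\varepsilon>0$, the following hold as $H\to\infty$.*

1. *If $f$ is log-dominated, then $K_f(H,\varepsilon)=\Theta(H)$.*
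2. *If $f$ is steep but not log-dominated, then $e^{\Omega(H)}\le K_f(H,\varepsilon)<\infty$. If, in addition, $f'(x)\le-c'\log\log(1/x)$ for some $c'>0$ and all small $x$, then $K_f(H,\varepsilon)=e^{\Theta(H)}$.*
3. *If $f$ is not steep, then $K_f(H,\varepsilon)=\infty$ for all large $H$.*

*In cases 1 and 2, $V_n\to V^*$ in every MDP. In case 1, if $f$ is $C^3$ near $1$, there is a constant $C_f$ such that every MDP satisfies*
$$
\|V^*-V_n\|_\infty\le\frac{cH\log|\mathcal A|+2C_fH^2}{n}.\tag{4}
$$

The proof is in Appendix C. Its central ingredient is the following construction.

**Theorem 2 (Hard Instances).** *Let $f$ be steep but not log-dominated. There are $c_1,\varepsilon_1>0$ such that, for every large $H$, some MDP with horizon $H$ satisfies*
$$
\eta^*-\eta(\pi_n)\ge\varepsilon_1H\qquad\text{for all }n\le e^{c_1H}.
$$
*This MDP has two actions, $O(H)$ states, and rational data of total size polynomial in $H$.*

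*Proof sketch.* Appendix B gives the full proof in five steps.

In *Step 1*, the failure of (2) yields a periodic pattern of gaps whose mean is positive but whose mean response is negative.

In *Step 2*, we build *relays* and *rings*. Relay $j$ is a state whose value jumps at time $t_j=T\lambda^j$, for a constant $\lambda>1$. Mixtures of relays therefore have values that rise like staircases. A ring is a profitable cycle whose exits lead to interleaved staircases. Each staircase is monotone, but their differences trace out the pattern of Step 1.

In *Step 3*, we show that the first $k$ relays prevent ring $k$ from being learnt until time $t_k$. When it is learnt, its value rises by much more than one stair, since the cycle can be traversed many times.

In *Step 4*, we use this large rise to trigger a later relay at its prescribed time. Thus relays supply the delay, and rings restore the amplitude that delaying consumes.

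*Step 5* concludes after $\Omega(H)$ rounds. ∎

## 4. Known Drifts in the Light of the Trichotomy

**The KL-divergences.** The drift $\tau\,\mathrm{KL}(\bar\pi\|\pi)$ of MDPO (Tomar et al., 2022) has $f'(x)=\tau\log x$. The drift $\tau\,\mathrm{KL}(\pi\|\bar\pi)$ of fixed-coefficient PPO-KL (Schulman et al., 2017) has $f'(x)=\tau(1-1/x)$. Both are log-dominated, and both satisfy (4) with $c=\tau$ and $C_f=1$.

**Other classical divergences.** The $\alpha$-divergences have $f'(x)=(x^{\alpha-1}-1)/(\alpha-1)$. They fall in case 1 for $\alpha<1$, which includes the squared Hellinger distance. They fall in case 3 for $\alpha>1$, which includes Pearson's $\chi^2$. The Jensen–Shannon divergence is in case 1, because $\log\frac{2x}{1+x}\le\frac12\log x$.

**Perturbations of KL.** Let $\theta\in(0,1)$ be arbitrarily small. Each of the following has complexity $e^{\Theta(H)}$.

- The mixture of KL and $\chi^2$ given by $f'(x)=\log x+\theta(x-1)$.
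- The drift with $f'(x)=\log x$ for $x\ge1$ and $f'(x)=(1-\theta)\log x$ for $x<1$. It lies between $(1-\theta)\mathrm{KL}$ and $\mathrm{KL}$, so the slowdown can come from *lowering* the penalty.
- Any generator whose derivative equals $\log x$ outside $[2,3]$ and exceeds it somewhere inside.

**The Fundamental Theorem of Mirror Learning.** By Lemma 1 and Theorem 1, every drift in case 2 improves the return by at least the expected drift and converges in value to the optimum. These are the guarantees of Kuba et al. (2022), and they therefore imply no subexponential rate.

We prove the guarantees directly because $f$-divergences, KL included, can be singular on the boundary of the simplex. Removing the singularity does not give a general rate. Suppose $f(0)<\infty$, put $\tilde\pi=\max(\pi,\zeta)$, and use the drift $\sum_a\tilde\pi f(1+(\bar\pi-\pi)/\tilde\pi)$. It is finite and continuous, with zero gradient at $\bar\pi=\pi$ for every $\pi$. For small enough $\zeta=\zeta(H)>0$, its first $e^{c_1H}$ iterates on the hard instance are unchanged.

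**Stronger penalties.** For $f$ in case 2 and $\tau\ge1$, the drift generated by $\tau f$ needs $e^{\Omega(H/\tau)}$ iterations whenever $H/\tau$ is large, with constants independent of $\tau$. To see this, take the hard instance of horizon $\lfloor H/\tau\rfloor$, multiply its rewards by $\tau$, and realise its Bellman equations at horizon $H$ using Lemma 3 below. The policies are unchanged. Increasing the coefficient thus cannot restore polynomial time until $\tau=\Omega(H/\log H)$.

## 5. Related Work

Agarwal et al. (2021) proved a bound of the form (4) for natural policy gradient, and our upper bound in case 1 adapts their telescoping argument. Lan (2023) and Xiao (2022) obtained $O(1/n)$ rates for Bregman penalties with any constant step size. Li & Wei (2026) classify separable Bregman penalties by their boundary behaviour, and all their classes retain that rate. Theorem 1 shows that $f$-divergences do not share this uniformity.

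Policy improvement with $f$-divergences was studied by Belousov & Peters (2018; 2019). They derived the optimality condition (3), observed that non-steep generators eliminate actions, and found $\alpha\in[0,1]$ the most reliable in experiments. Case 3 is a simple consequence of their elimination effect. For related multiplicative updates, Li et al. (2025) and Asad et al. (2025) prove linear convergence with constants that depend on the instance or the trajectory. Such results leave the worst-case dependence on the horizon open.

The closest lower bound is that of Li et al. (2021), who show that softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ iterations. We borrow their idea of a sequence of states, each learnt later than the last because its good action was suppressed while it waited. Their bound is larger than ours, but it concerns one algorithm, whose logit updates shrink with the action and visitation probabilities. Our updates have neither factor, and can be arbitrarily close to natural policy gradient, the efficient method in their comparison.

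Our $\Omega(H)$ bound uses a chain similar to that of Johnson et al. (2023). Exponential bounds for policy iteration (Fearnley, 2010) concern a different regime, as policy iteration reaches relative accuracy $\varepsilon$ in $O(H\log(1/\varepsilon))$ steps. Reversing a trend through alternation is reminiscent of Parrondo's paradox (Harmer & Abbott, 1999). To our knowledge, the necessity of (2) and the ring–relay construction are new.

## 6. Conclusion

Among the $f$-divergence drifts of Definition 1, the guarantee of mirror learning can be strengthened to a polynomial bound exactly when $f'(x)\le c\log x$. This gives algorithm designers a simple test. The result concerns the worst case for exact updates with a fixed coefficient, and the constant in the exponent depends on $f$ and may be small. We have not classified nontrivial neighbourhoods, or drifts that also depend on the advantage, such as that of clipped PPO.

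## A. Proofs of Lemmas

**Proof of Lemma 1.** Suppose that $\pi_n$ has full support. The objective in (1) is strictly concave, and steepness rules out a maximiser on the boundary. Equation (3) is the Lagrange condition. Since $\sum_a\pi_n(a|s)(x_a-1)=0$, it gives $I_n(s)=\mathbb E_{a\sim\pi_{n+1}}[A_n(s,a)]$. Convexity gives $(x-1)f'(x)\ge f(x)\ge0$. Finally,
$$V_{n+1}-V_n=\sum_{t\ge0}(\gamma P_{\pi_{n+1}})^tI_n\ge I_n.\qquad∎$$

**Proof of Lemma 2.** Put $x=p'/p$ and $\tilde x=(1-px)/(1-p)$. By (3), $f'(x)-f'(\tilde x)=z$. Hence $x>1>\tilde x$ if $z>0$, and $x\le1$ otherwise.

(a) Either $f'(x)\ge z_0/2$ or $f'(\tilde x)\le-z_0/2$. So $\log(x/\tilde x)\ge\min\{h(z_0/2),|h(-z_0/2)|\}$.

(b) If $z>0$, then $f'(x)<z$. Thus $x$ is bounded uniformly over $p$ and $z\in Z$, and $\tilde x\to1$ uniformly as $p\to0$. For small $p$ we get $|f'(x)-z|\le\delta$. Now apply $h$.

(c) The inverse map $p'\mapsto f'(2p')-f'(2-2p')$ is continuous and strictly increasing from $-\infty$ to $\infty$. ∎

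We need two further tools. The first lets us define an MDP by writing down its Bellman equations. Our MDPs contain two absorbing states, with rewards $\pm1$ and values $\pm H$.

**Lemma 3.** *Let $w\ge0$ be weights on states with sum $W$, and suppose $H(1-W)\ge\max(1,|\rho|)$. Then there is an action whose value under every policy is $\rho+\sum_{s'}w(s')V(s')$.*

*Proof.* Let $\theta=\rho/(H(1-W))\in[-1,1]$, and note that $W\le\gamma$. The action pays $\theta$ and moves to $s'$ with probability $w(s')/\gamma$. It splits the remaining probability between the absorbing states in proportions $(1\pm\theta)/2$. The constant term of its value is $\theta+(\gamma-W)\theta H=\rho$. ∎

A *loop* is a cycle of one or more states $i$ whose action values, under the current policy, are
$$
Q(i,\text{go})=R_i+(1-1/G)V(i+1),\qquad Q(i,\text{stop})=E_i,
$$
where $G\ge1$. Let $p_i$ and $z_i$ be the go probabilities and the gaps. Define the *drives* by
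$$y_i=R_i+(1-1/G)E_{i+1}-E_i.$$

**Lemma 4.** *In a loop the following hold, with each hypothesis and conclusion understood for all $i$.*

*(a) If $|y_i|\le Y$ and $p_i\le\delta/(2Y)\le1/2$, then $|z_i|\le2Y$, $|V(i)-E_i|\le\delta$ and $|z_i-y_i|\le\delta$.*

*(b) If $y_i\ge0$, then $z_i\ge y_i$.*

*(c) Let $R>0$ and $\zeta\ge0$. If $R_i\ge R-\zeta$, $E_i\ge-RG$ and $1-p_i\le q$, then $RG-V(i)\le G(\zeta+2qRG)$.*

*Proof.* We have $V(i)=E_i+p_iz_i$, and so $z_i=y_i+(1-1/G)p_{i+1}z_{i+1}$. Iterating this identity gives (a) and (b). For (c), the Bellman equation shows that $\Delta=\max_i(RG-V(i))^+$ satisfies $\Delta\le\zeta+(1-1/G)\Delta+2qRG$. ∎

## B. The Proof of Theorem 2

### Step 1 (the pattern and the constants)

All constants in this step depend only on $f$. Since (2) fails for every $c$,
$$
\sup_{u>0}\frac{|h(-u)|}u>\inf_{v>0}\frac{h(v)}v,
$$
for otherwise the supremum would serve as $1/c$. Choose rationals $u,v>0$ with $h(v)/|h(-u)|<v/u$. Choose integers $0<d<m$ with $d/(m-d)$ strictly between these two ratios. Then
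$$
g:=\frac{(m-d)v-du}{m}\in(0,v),\qquad (m-d)h(v)+d\,h(-u)<0 .
$$
Put $J=u+v$ and $\kappa=\kappa(g/2)$. Make the following choices in order.

1. Choose $0<\delta_0\le\min(1,g)$ such that $h_+=h(v+\delta_0)$ and $h_-=h(-u+\delta_0)$ satisfy $(m-d)h_++dh_-<0$. Put $\underline h=|h(-u-\delta_0)|$.

2. Choose $\sigma>0$ and $\lambda>1$ such that
$$\sum_{r=0}^{m-1}\lambda^r(h_r+\sigma)\le0\tag{5}$$
whenever $d$ of the $h_r$ equal $h_-$ and the others equal $h_+$. Choose $\omega>0$ with $(1-\omega)\lambda>1$ and $(h_+-h_-)\omega\lambda\le\sigma(\lambda-1)/2$.

3. Put $C=1+(h_+\lambda^m+\underline h+1)/\kappa$. Choose positive integers $L,\bar\alpha,M$ with
$$(1-\omega)\lambda^L\ge C,\qquad h(v+\delta_0-\bar\alpha/2)\le-2\lambda^Lh_+,\qquad M\ge2\bar\alpha/g.$$

4. Choose $0<\delta\le\delta_0/5$, with $1/\delta$ an integer, such that
$$h(z+8\delta)-h(z)\le\kappa\omega/3\tag{6}$$
whenever both arguments lie in $[v-2\bar\alpha-\delta_0,\ v+\delta_0]$.

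5. Put $Y=2\bar\alpha+J+1$. Choose $0<p_*\le\min\{\delta/(2Y),\Phi(-2\bar\alpha)\}$ such that Lemma 2(b) holds for $p\le p_*$ with this $\delta$ and $Z=[-2Y,v+\delta_0]$.

6. Choose an integer $B\ge\max\{24J/(v\delta),\ 4(J+1)/\delta,\ 2(J+2)/g\}$.

7. Choose $T$ large, and put $t_j=T\lambda^j$ and $n_j=\lceil(1-\omega)t_j\rceil$.

Each requirement on $T$ below asks either that $t_j$ exceed a constant, or that a fixed polynomial in $j$ times $e^{-\text{const}\cdot t_j}$ be small. These requirements involve only choices 1–6. Hence one $T$ works for all $j$ and all $H$.

For $i\in\mathbb Z_m$ and $j\ge0$, define the staircases
$$
X_i(j)=\frac Jm\Big(j-\big((j-id)\bmod m\big)\Big).
$$
We have $-J<X_i(0)\le0$. The increment $X_i(j)-X_i(j-1)$ is $J$ if $j\equiv id \pmod m$, and zero otherwise. Since $g=v-Jd/m$,
$$
g+X_{i+1}(j)-X_i(j)=\begin{cases}-u&\text{if }(j-id)\bmod m<d,\\ v&\text{otherwise.}\end{cases}\tag{7}
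$$
For fixed $i$, the first case occurs for exactly $d$ of any $m$ consecutive values of $j$.

For $k\ge1$, let $X_i^k(j)=X_i(j)$ for $j<k$, and let $X^k_i(k)=Jk/m$. The increments of these truncated staircases lie in $[0,J]$, and all of them end at the same height.

### Step 2 (the MDP)

Let $N=\lfloor c_0H\rfloor$, with $c_0>0$ fixed below. Put
$$
H_j=B\min(j^2,N)\quad(1\le j\le N),\qquad G_k=MH_{k+L}\quad(1\le k\le N-L).
$$
Then $\sum_j1/H_j\le3/B$ and $Bk\le G_k\le MB(k+L)^2$.

*Ring $k$* has states $[k,i]$, for $i\in\mathbb Z_m$, with
$$
\begin{aligned}
Q([k,i],\text{go})&=g+(1-1/G_k)\,V[k,i+1],\\
Q([k,i],\text{stop})&=X_i(0)+\sum_{j=1}^k\big(X_i^k(j)-X_i^k(j-1)\big)\frac{V[j]}{vH_j}.
\end{aligned}
$$
*Relay $j$* is a single state $[j]$, with
$$
Q([j],\text{go})=v-\alpha_j\Big(1-\frac{V[j-L,0]}{gG_{j-L}}\Big)+(1-1/H_j)V[j],\qquad Q([j],\text{stop})=0 .
$$
For $j\le L$, the term containing $\alpha_j$ is absent. For $j>L$, we choose $\alpha_j\in[0,\bar\alpha]$ in Step 4, using only the learning trajectory at ring $j-L$. This is not circular. In the order relay 1, ring 1, relay 2, ring 2, and so on, no loop leads to a later one.

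Each right-hand side has the form $\rho+\sum wV$, with $w\ge0$ and $|\rho|\le Y$. Stop actions have $\rho\ge-J$ and total weight $W\le3J/(vB)\le1/4$. Go actions have $\rho\ge-\bar\alpha$ and $W\le1-1/(2MBN)$.

*Initialisation.* We want the first update to produce go probabilities with
$$
\log p_1\in[\log p_*-b-1,\ \log p_*-b],\qquad
b=\begin{cases}h_+t_m&\text{in rings},\\ (n_j-1)\,h(v+3\delta)&\text{in relays }j\le L,\\ 0&\text{in relays }j>L.\end{cases}\tag{8}
$$
By Lemma 2(c), this is achieved by rational initial gaps $z^0_s\le-2\bar\alpha$. We need at most $L+2$ distinct values, and they do not depend on $H$.

To impose these gaps, add a state $o$ with $Q(o,\text{go})=0$ and $Q(o,\text{stop})=-H$, so that $V_0(o)=-H/2$. Fix an integer $\Lambda\ge2J+\max_s|z_s^0|$. To each ring or relay action, add the term $(2D/H)V(o)$, where
$$
D=\rho+(1-W)\Lambda\mp z_s^0/2,
$$
with the upper sign for go and the lower sign for stop. The bounds above give $0\le D\le\bar D$, for a constant $\bar D$ independent of $H$, $N$ and the $\alpha_j$.

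Substitute $V(o)=-H/2$, and $V=-\Lambda$ at all loop states. The action values become $-\Lambda\pm z_s^0/2$. This solves the Bellman equation of the uniform policy, so the initial gaps are exactly $z_s^0$ and (8) holds.

Now choose $c_0$ with $1/(2MBc_0)\ge2\bar D+Y$. Lemma 3 then realises every action. There are at most $(m+1)N+3$ states, and the data are rational and of size polynomial in $H$.

After the first update, the effect of $o$ is negligible. Its stop probability at time 1 is $1-\Phi(H)$, which tends to zero as $H\to\infty$, and Lemma 2(a) applies at every later step. So, for large $H$, each added term lies in
$$
[-\xi_n,0],\qquad\text{where }\xi_n=(\delta/8)e^{-\kappa n},\qquad\text{at every time }n\ge1.
$$

Finally, induction along the order of the loops, using $Jk/m\le gG_k$, shows that every policy has $V[j]\le vH_j$ and $V[k,i]\le gG_k$. Always choosing go attains these bounds, so they are the optimal values.

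We prove two claims by induction in the same order.

- **Relay claim $j$.** We have $|V_n[j]|\le1$ for $1\le n\le(1-\omega)t_j$, and $V_n[j]\ge vH_j-1$ for $n\ge t_j$.
- **Ring claim $k$.** We have $|V_n[k,0]|\le gG_k/2$ for $1\le n\le t_k$, and $V_n[k,0]\ge gG_k-1$ for $n\ge Ct_k$.

### Step 3 (relay claims $1,\dots,k$ imply ring claim $k$)

*The drives.* Let $n\ge1$ and $j\le k$. By the relay claims and the monotonicity of values, $V_n[j]/(vH_j)$ is within $1/(vH_j)$ of a number in $[0,1]$. That number can be taken to be $0$ for $n\le(1-\omega)t_j$, and $1$ for $n\ge t_j$.

For $1\le j<k$, call $[t_j,(1-\omega)t_{j+1}]$ *plateau $j$*. The vector $(E_i)_i$ of stop values is within $3J/(vB)+\xi_n\le\delta/4$, in every coordinate, of

- $X^k(j)$ on plateau $j$;
- $X^k(k)$ for $n\ge t_k$;
- some convex combination of $X^k(0),\dots,X^k(k)$ at every $n\ge1$.

The last statement holds because the transition windows $((1-\omega)t_j,t_j)$ are disjoint. In particular, $|E_i|\le Jk+1\le\delta G_k/4$. Also, $|R_i-g|\le\delta/8$. By (7), the drives therefore lie in $[-u-\delta,v+\delta]$ for all $n\ge1$. They are within $\delta$ of (7) on plateau $j$, and within $\delta$ of $g$ for $n\ge t_k$.

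*The ring is not learnt before $t_k$.* Suppose that all go probabilities in the ring are at most $p_*$ at time $n$. Lemmas 4(a) and 2(b) give, at state $i$,
$$
-\underline h\le\log(p_{n+1}/p_n)\le\bar h_i(n).\tag{9}
$$
Here $\bar h_i(n)=h_-$ on plateaus where (7) equals $-u$, and $\bar h_i(n)=h_+$ at all other times.

For $1\le j<k$, call $[t_j,t_{j+1})$ *period $j$*, and let $h_{i,j}$ be the value of $\bar h_i$ on its plateau. The sum of $\bar h_i$ over this period is at most
$$
(\lambda-1)t_jh_{i,j}+(h_+-h_-)(\omega\lambda t_j+2)\le(\lambda-1)t_j(h_{i,j}+\sigma),
$$
for large $T$. By (5), any $m$ consecutive periods have a nonpositive sum. Removing such blocks from the end leaves only times before $t_m$, so
$$\sum_{1\le n<t_j}\bar h_i(n)\le h_+t_m\qquad\text{for all }j\le k.$$
Within a period, $\bar h_i$ is nondecreasing, so its partial sums are largest at an end of the period. Hence *every* partial sum over times before $t_k$ is at most $h_+t_m$.

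By (8), (9) and induction on $n$, all go probabilities in the ring are at most $p_*$ for $1\le n\le\lceil t_k\rceil$. At these times, Lemma 4(a) gives $|V_n[k,0]|\le Jk+2\le gG_k/2$.

*The ring is learnt by $Ct_k$.* By (8) and (9), each log-odds at time $\lceil t_k\rceil$ is at least
$$\log p_*-1-(h_+\lambda^m+\underline h)t_k.$$
From then on, all drives are at least $g/2$. By Lemmas 4(b) and 2(a), each log-odds gains at least $\kappa$ per step. For $n\ge Ct_k$, it is therefore at least $t_k+\log p_*-1-\kappa\ge t_k/2$. Lemma 4(c) yields
$$
gG_k-V_n[k,0]\le G_k\big(e^{-\kappa t_k}+2gG_ke^{-t_k/2}\big)\le1
$$
for large $T$. This proves ring claim $k$.

### Step 4 (the relay claims)

For $j>L$, assume ring claim $k=j-L$, and put $\varphi_n=1-V_n[k,0]/(gG_k)$. For $n\ge1$, this sequence is nonincreasing and lies in $[0,2]$. It is at least $1/2$ for $n\le t_k$. It is at most $1/(gG_k)$ for $n\ge n_j$, because $n_j\ge Ct_k$.

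Put $\hat y_n=v-\alpha_j\varphi_n$ if $j>L$, and $\hat y_n=v$ if $j\le L$. The relay is a loop of length one, and its drive is within $\delta$ of $\hat y_n$. Whenever $p_n\le p_*$, Lemmas 4(a) and 2(b) give
$$
h(\hat y_n-3\delta)\le\log(p_{n+1}/p_n)\le h(\hat y_n+3\delta).\tag{10}
$$

*The choice of $\alpha_j$.* For $j>L$, let
$$
S(\alpha)=\sum_{n=1}^{n_j-1}h(v+3\delta-\alpha\varphi_n).
$$
Clearly $S(0)>0$. In $S(\bar\alpha)$, at least $t_k/2$ terms are at most $-2\lambda^Lh_+$. There are at most $t_j=\lambda^Lt_k$ other terms, each at most $h_+$. Thus $S(\bar\alpha)\le0$.

Let $\alpha_j$ be the least positive multiple of $\delta$ with $S(\alpha_j)\le0$. The terms of $S(\alpha_j)$ are nondecreasing in $n$, so all its partial sums are nonpositive. On the other hand, $S(\alpha_j-\delta)>0$ and $\varphi_n\le2$ give
$$\sum_{n=1}^{n_j-1}h(\hat y_n+5\delta)>0.$$
Combining these two facts with (6), (8) and (10), we obtain
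$$
p_n\le p_*\quad(1\le n\le n_j),\qquad \log p_{n_j}\ge\log p_*-1-\kappa\omega t_j/3.\tag{11}
$$
For $j\le L$, (11) follows directly from (6), (10) and the value of $b$ in (8).

*The jump.* In both cases, (11) and Lemma 4(a) give $|V_n[j]|\le\delta+\xi_n\le1$ for $1\le n\le n_j$.

For $n\ge n_j$, we have $v-\hat y_n\le\bar\alpha/(gMH_j)\le1/(2H_j)\le\delta$. The drive is then at least $v-2\delta\ge g/2$, so the log-odds gains at least $\kappa$ per step. By (11), it is at least $\kappa\omega t_j/2$ for all $n\ge t_j$, when $T$ is large. Lemma 4(c) gives
$$
vH_j-V_n[j]\le H_j\Big(\frac1{2H_j}+e^{-\kappa t_j}+2vH_je^{-\kappa\omega t_j/2}\Big)\le1 .
$$
This proves relay claim $j$ and completes the induction.

### Step 5 (the return)

For large $H$, every relay $j\ge N/2$ has $H_j=BN$. By its claim, and by monotonicity for $n=0$,
$$
V^*[j]-V_n[j]\ge vBN-1\qquad\text{for all }n\le(1-\omega)T\lambda^{N/2}.
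$$
These relays form a constant fraction of the states, and $N=\lfloor c_0H\rfloor$. Averaging over the states proves the theorem. ∎

## C. The Proof of Theorem 1

Write $e_n=\|V^*-V_n\|_\infty$. Let $a^*=a^*(s)$ be the action of a deterministic optimal policy $\pi^*$.

**Two estimates for steep generators.** By Lemma 1, $e_n$ is nonincreasing and $\sum_nI_n(s)\le2H$. By (3), for every $K$,
$$
\sum_{n<K}h\big(Q_n(s,a^*)-\mu_n(s)\big)=\log\frac{\pi_K(a^*|s)}{\pi_0(a^*|s)}\le\log|\mathcal A|.\tag{12}
$$
For $\delta>0$, put $C_\delta=1/(1-e^{h(-\delta)})$. If $-f'(x)>\delta$, then $1-x>1/C_\delta$. Hence $-f'(x)\le\delta+C_\delta(x-1)f'(x)$ for all $x$. Averaging (3) gives
$$
\mu_n(s)-V_n(s)=-\sum_a\pi_n(a|s)f'(x_a)\le\delta+C_\delta I_n(s).\tag{13}
$$

**Case 1, upper bound.** Since $h(z)\ge z/c$, estimates (12) and (13) imply
$$
\sum_{n<K}A_n(s,a^*)\le c\log|\mathcal A|+K\delta+2C_\delta H .
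$$
We also have $V^*-V_n=\sum_{t\ge0}(\gamma P_{\pi^*})^tA_n(\cdot,a^*)$. Summing over $n$ and using monotonicity,
$$
Ke_K\le H\big(c\log|\mathcal A|+K\delta+2C_\delta H\big).
$$
Taking $\delta=\varepsilon/2$ gives $K_f=O(H)$.

Suppose now that $f$ is $C^3$ near $1$. Then (2) forces $f''(1)=c$, and
$$
C_f=\sup_{x\ne1}\frac{c(x-1)-f'(x)}{(x-1)f'(x)}
$$
is finite, since the ratio is continuous and stays bounded as $x$ tends to $0$, $1$ or $\infty$. Because $\sum_a\pi_n(a|s)(x_a-1)=0$, estimate (13) improves to $\mu_n-V_n\le C_fI_n$. The same summation gives (4).

**Case 1, lower bound.** Take states $1,\dots,\lfloor H/4\rfloor$ with
$$Q(i,\text{go})=\gamma V(i-1),\qquad Q(i,\text{stop})=H/2,$$
where state $0$ is absorbing with value $H$. Then $V^*(i)\ge\gamma^iH\ge3H/4$. Put $U_i=V_n(i)-H/2\le H/2$. For $i\ge1$, we have $z_i=\gamma U_{i-1}-1/2$ and $U_i=p_iz_i\le p_iU_{i-1}^+$.

Let $F_n$ be the largest state whose gap exceeded $-1/4$ at some time before $n$, or $0$ if there is none. Apply Lemma 2(a) with the actions exchanged. At time $n$, every $i>F_n$ has $p_i\le\min(1/2,e^{-\kappa(1/4)n})$. Thus $U_i\le1/4$ for all $i\ge F_n+\ell_n$, where
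$$
\ell_n=\left\lceil\frac{\log(2H)}{\max(\log2,\ \kappa(1/4)n)}\right\rceil .
$$
It follows that $F_{n+1}\le F_n+\ell_n$. For $n\le H/10$, this gives $F_{n+1}\le H/10+O(\log^2H)$. For large $H$, the last state therefore still has a negative gap, and so $e_n\ge H/4$.

**Case 2.** The lower bound is Theorem 2. For the upper bound, fix any $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/8$. Let $\tau_i$ be the first time at which $e_n\le2H-i\delta$, so that $\tau_0=0$. We bound $\tau_i$ inductively for those $i$ with $2H-i\delta\ge\varepsilon H/2$.

Let $K<\tau_i$, and let $s$ be a state whose error at time $K$ is $e_K$. For $n<K$, monotonicity gives
$$
A_n(s,a^*)\ge e_K-\gamma e_n\ge4\delta-(e_n-e_K).
$$
By (13), $\mu_n(s)-V_n(s)\le2\delta$ except at no more than $n_{\rm ex}=2HC_\delta/\delta$ times. The argument of $h$ in (12) is therefore at least

- $-2H$ at the exceptional times, since $\mu_n(s)\le\max_aQ_n(s,a)$;
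- $\delta$ at the other times $n\ge\tau_{i-1}$;
- $-(i-l)\delta$ at the other times $n\in[\tau_{l-1},\tau_l)$, for $1\le l<i$.

Hence (12) gives
$$
(K-\tau_{i-1}-n_{\rm ex})\min\{1,h(\delta)\}\le\log|\mathcal A|+n_{\rm ex}|h(-2H)|+\sum_{l<i}\tau_l\,\big|h(-(i-l)\delta)\big| .
$$
This bounds $\tau_i$ in terms of $f$, $H$, $\varepsilon$ and $|\mathcal A|$ alone. Some admissible $i\le2H/\delta$ has $2H-i\delta\le\varepsilon H$. So $K_f(H,\varepsilon)<\infty$, and $V_n\to V^*$ because $\varepsilon$ was arbitrary.

Under the additional condition on $f'$, we have $|h(-z)|=O(e^{z/c'})$ for $z\ge0$. The recursion becomes
$$\tau_i\le e^{O(H)}+\sum_{l<i}C_1^{\,i-l}\tau_l$$
for a constant $C_1\ge1$. Induction gives $\tau_i\le e^{O(H)}(2C_1)^i=e^{O(H)}$.

**Case 3.** Choose $0<g<f'(2)$. Put $D=g+f'(2)-f'(0^+)$ and $G=H/(2D+g+1)$. Use the state $o$ of Appendix B and one further state $s$, with
$$
Q(s,\text{go})=g+(1-1/G)V(s)+(2D/H)V(o),\qquad Q(s,\text{stop})=0 .
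$$
Lemma 3 applies for large $H$. The initial gap solves $z=g-D+(1-1/G)z/2$, so $z\le g-D=f'(0^+)-f'(2)$. The strictly concave objective in (1) then has a nonpositive derivative at $p'=0$. Hence the first update sets the go probability to zero.

While that probability is zero, $V(s)=0$ and the gap is at most $g$. Moving mass $y>0$ to go would gain at most $gy$ and cost at least $yf'(\infty)>gy$. So $V_n(s)=0$ for all $n\ge1$, whereas $V^*(s)=gG=\Omega(H)$. ∎
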